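# Universally Optimal Label Purchase in Context-Driven Stream Mining

Claude

*Autonomous unpublished manuscript*

***Abstract*— A stream mining system selects one of $K$ classifiers for each arriving image. The accuracies depend on the image's context in an unknown way, and each true label costs $c$. We show that one rule for buying labels suffices for every convex symmetric model of the accuracies: buy with probability equal to the current uncertainty divided by the price. On every arrival sequence, and for every group of images simultaneously, the per-image guarantees of this rule sum to at most 140 times the optimum for the group's hardest subgroup, even if that optimum is computed with knowledge of the future. No dimension, covering number or horizon enters the ratio. A layered version competes with learners that know the true accuracies and only have to certify their choices. For Hölder accuracies, the subgroup can be replaced by the group itself and the competitor can be pool-based. In that model, having no control over the arrivals costs only a constant factor, on every stream and for every group.**

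***Index Terms*— Stream mining, active learning, contextual experts, instance optimality, fairness.**

## I. Introduction

A diagnostic system that routes each patient's image to one of several classifiers learns their accuracies only through biopsies. Tekin and van der Schaar [1] formalized this as a contextual experts problem with priced labels. For $\alpha$-Hölder accuracies on $[0,1]^D$, they obtained regret $\tilde O(c^{1/3}T^{(2\alpha+D)/(3\alpha+D)})$.

Their paper raises three concerns that a worst-case rate does not address. The system has no control over arrivals, so it should do as well as the actual arrival pattern permits. It should stop buying labels where the best classifier is evident. It should also treat patients fairly, whereas a bound on total regret allows the errors and biopsies to fall on a few of them.

We show that these requirements can be met together, for a large family of models. The results are as follows.

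- **Every convex symmetric model, stream and group.** A single rule is within a factor 140 of a clairvoyant benchmark on all $2^T$ groups of rounds (Theorem 1). It therefore inherits, up to that factor, every bound on summed per-round guarantees that any learner achieves and that does not increase when rounds are deleted (Corollary 1).
- **Individual instances.** A layered rule is within $O(\log T)$ of the corresponding benchmark for certified learners tailored to the true instance, provided the instance lies well inside their model (Theorem 2).
- **Streams versus pools.** In the model of [1], we determine the minimax regret of every group in every sequence up to constants, and attain it online (Theorem 3). The instance-wise ratio also becomes constant (Theorem 4). Both results allow pool-based competitors.
- **The form of the benchmark.** Theorem 1 compares per-round guarantees and takes a maximum over subgroups. Removing either feature makes a polynomial loss unavoidable (Propositions 2 and 3).

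Section II reviews earlier work and Section III gives the model. Sections IV and V analyze the two algorithms. Section VI treats Hölder accuracies, Section VII discusses extensions and limits, and Section VIII concludes.

## II. Related Work

### A. Related Work on Costly Labels

Label-efficient prediction [2] and paid observations [3] concern worst-case regret against a fixed expert. After [1], the closest work is that of Cai and Kandasamy [4]. They buy a label when the uncertainty exceeds a cost-dependent threshold, for finitely many types or for kernel models. For finitely many types they prove arrival-dependent bounds with matching lower bounds. Slivkins [5] adapts to arrivals and gaps in Lipschitz contextual bandits.

### B. Related Work on Selective Sampling

Querying by confidence width goes back at least to [6], and per-round accuracy requirements appear in KWIK learning [7]. For general classes, Sekhari et al. [8] bound the number of queries using the product of the eluder dimension [9] and an online regression regret. Their lower bound uses the star number. Our widths contain no regression or entropy term, and our bounds match sequence by sequence.

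Per-round certificates were studied in [10]. Certification is the basis of the instance-dependent lower bounds for Lipschitz optimization in [11].

### C. Related Work on the Burden of Learning

One group can be harmed by sharing a bandit algorithm with another [12]. Baek and Farias [13] compare each of finitely many given groups with what it could achieve alone, asymptotically. We use the same reference point, at finite horizons and for all subsets of rounds.

### D. Related Work on the Techniques

Lemma 1 is a form of Donoho's duality for affine estimators [14]. Buying with probability equal to loss over price is Meyerson's rule for online facility location [15], and it resembles online leverage sampling [16]. The layers in Section V follow Auer [17]. Section VI uses the radii and clustering of [18], [19] and the ball growing of [20]. Maximizing a benchmark over subsets is familiar from hereditary discrepancy [21].

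The step that turns these tools into a universal guarantee is Lemma 3. It uses the algorithm's own run to construct a subgroup that is hard for every learner.

## III. Problem Formulation

### A. System Model

There are $K\ge2$ classifiers, and a label costs $c\ge1$ (see Remark 1 for other prices). The contexts $x_1,\dots,x_T\in\mathcal X$ form an arbitrary fixed sequence, revealed online. The i.i.d. model of [1] is covered by conditioning on the contexts.

In round $t$, the learner sees $x_t$ and an observation $o_t$, which consists of the image and the predictions $\hat y_{f,t}\in\{-1,1\}$. It selects a classifier $a_t$ and then chooses $Z_t\in\{0,1\}$. If $Z_t=1$, it pays $c$ and sees the label $y_t\in\{-1,1\}$.

### B. Contexts and Accuracies

An *instance* $J$ specifies a law $J_x$ of $(o,y)$ for each context. The pairs $(o_t,y_t)\sim J_{x_t}$ are independent. Write
$$\eta(o,x)=\mathrm E[y\mid o,x],\qquad h_f(x)=\mathrm E[\hat y_fy\mid x].$$
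The accuracy of $f$ is $\pi_f=(1+h_f)/2$.

**Assumption 1:** Every $h_f$ belongs to a known class $\mathcal G\subseteq[-1,1]^{\mathcal X}$ that is convex, closed in the product topology, and symmetric ($\mathcal G=-\mathcal G$).

Examples include bounded Lipschitz classes on any metric space, Hölder balls of any order, kernel balls, and additive and linear models. Drift is covered by including the time in the context.

### C. Regret and Promises

Let $\Delta_t=\max_f\pi_f(x_t)-\pi_{a_t}(x_t)$. A *group* is any set $S\subseteq\{1,\dots,T\}$. Its regret is
$$R_J(S)=\sum_{t\in S}\mathrm E_J[\Delta_t+cZ_t].$$
Our algorithms choose $a_t$ without looking at $o_t$, so for the whole stream this is the regret of [1].

A learner's *promise* to round $t$ is
$$u_t=\sup_J\mathrm E_J[\Delta_t+cZ_t],$$
where the supremum is over instances satisfying Assumption 1. This is the guarantee that can be given to the individual patient. Put $U(S)=\sum_{t\in S}u_t$, so that $\sup_JR_J(S)\le U(S)$.

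### D. The Benchmarks

A *clairvoyant learner for $S$* faces only the rounds of $S$, in their original order, and is shown all their contexts and observations in advance. Let $\mathrm{OPT}(S)$ be the infimum of $U(S)$ over these learners.

A *pool-based learner for $S$* is stronger. Before selecting any classifier, it may adaptively buy labels of $S$ in any order. At the same price it may buy labels of fresh images at arbitrary contexts.

Our lower bounds use two standard facts. First, if $J$ and $J'$ differ only in their label means $\eta,\eta'$, the chain rule and $\mathrm{KL}\le\chi^2$ give, for the transcript of any learner,
$$\mathrm{KL}(\mathrm P_J\|\mathrm P_{J'})\le\mathrm E_J\sum_{\text{labels bought}}\frac{(\eta-\eta')^2}{1-\eta'^2}.\tag{1}$$
Second,
$$p\ge\tfrac34,\quad q\le\tfrac1K\quad\Longrightarrow\quad\mathrm{kl}(p,q)\ge\tfrac16\log K.\tag{2}$$
For $K=2$, this holds because $\mathrm{kl}(3/4,1/2)>0.13$. For $K\ge3$, use $\mathrm{kl}(3/4,1/K)\ge\frac34\log K-0.57$.

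## IV. Proportionally Sampled Contextual Experts

Given weights $p_s\in[0,1]$ for $s<t$ and a parameter $\ell>0$, define the *width*
$$w_t(p)=\max\Big\{g(x_t):g\in\mathcal G,\ \sum_{s<t}p_sg(x_s)^2\le\ell\Big\}\in[0,1].\tag{3}$$
We call a maximizer a *witness*. The algorithm *Proportionally Sampled Contextual Experts* (PSCE) is given in Fig. 1. It does not need $T$, and its purchase probabilities depend only on the contexts.

```
PSCE.  Input: class G, price c.  Set ℓ = log K.
for t = 1, 2, ... do
    Compute w_t = w_t(p) by (3)
    Compute the estimates ĥ_f by (4)
    Select a_t in argmax_f ĥ_f
    Buy the label with probability p_t = w_t / c, independently
end for
```
Fig. 1. Pseudocode for PSCE.

### A. Regret Bound for PSCE

The first two lemmas show that the width bounds the estimation error.

**Lemma 1:** Let $w=w_t(p)$. There are coefficients $\beta_s$, depending only on the contexts and weights, such that for all $g\in\mathcal G$,
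$$|\beta_s|\le\frac{2w}{\ell},\qquad\sum_{s<t}p_s\beta_s^2\le\frac{2w^2}{\ell},\qquad\Big|g(x_t)-\sum_{s<t}p_s\beta_sg(x_s)\Big|\le w.$$

*Proof:* If $w=0$, scaling shows that every $g\in\mathcal G$ vanishes at $x_t$, and $\beta=0$ works.

Otherwise write $\langle g,g'\rangle=\sum_sp_sg(x_s)g'(x_s)$. Let $g^*$ maximize $g(x_t)-(w/\ell)\langle g,g\rangle$ over $\mathcal G$. Set $\beta_s=2wg^*(x_s)/\ell$ and $v=\sqrt{\langle g^*,g^*\rangle/\ell}$. The function $g^*/\max(1,v)$ is feasible in (3). First-order optimality therefore gives, for every $g\in\mathcal G$,
$$g(x_t)-\sum_sp_s\beta_sg(x_s)\le g^*(x_t)-2wv^2\le w\big(\max(1,v)-2v^2\big).$$
Taking $g=0$ shows that $v^2\le1/2$. Hence $\sum_sp_s\beta_s^2=4w^2v^2/\ell\le2w^2/\ell$, and the right side above is at most $w$. Symmetry gives the absolute value. ∎

The estimates used by the algorithm are
$$\hat h_f=\sum_{s<t}\beta_sZ_s\hat y_{f,s}y_s.\tag{4}$$

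**Lemma 2:** Suppose the weights are deterministic and the $Z_s\sim\mathrm{Bernoulli}(p_s)$ are independent of each other and of the data. Then
$$\mathrm P\big(|\hat h_f-h_f(x_t)|>4w\big)\le2e^{-\ell}.$$
Moreover, PSCE satisfies $u_t\le3.5\,w_t$.

*Proof:* The case $w=0$ is immediate. Let $\xi_f=\hat h_f-\mathrm E\hat h_f$ and $\theta=\ell/(2w)$, so that $|\theta\beta_s|\le1$. Since $e^z\le1+z+z^2$ on $[-1,1]$,
$$\mathrm Ee^{\pm\theta\xi_f}\le\exp\Big(\theta^2\sum_sp_s\beta_s^2\Big)\le e^{\ell/2}.\tag{5}$$
Thus $\mathrm P(|\xi_f|>3w)\le2e^{-\ell}$. The bias is at most $w$ by Lemma 1, which proves the first claim.

For $\ell=\log K$, (5) also gives $\mathrm E\max_f\xi_f\le(\log K+\ell/2)/\theta=3w$. If $f^*$ is best at $x_t$, then $2\Delta_t\le2w+\xi_{a_t}-\xi_{f^*}$. Hence $\mathrm E\Delta_t\le2.5w$. The expected label cost is $cp_t=w$. ∎

A competitor could beat PSCE by concentrating its purchases on unusually informative rounds. The next lemma shows that such rounds carry at most half of the total width.

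**Lemma 3:** Suppose each $t\in S$ has a number $w_t\ge0$ and a function $g_t$ with
$$\sum_{s\in S,\,s<t}\frac{w_s}{c}\,g_t(x_s)^2\le\ell.$$
Let $W=\sum_{t\in S}w_t$. There is $S'\subseteq S$ with $\sum_{t\in S'}w_t\ge W/2$ such that, for all $q_s\ge0$,
$$\sum_{t\in S'}w_tI_t\le2c\sum_{s\in S'}q_s,\qquad\text{where }I_t=\frac1\ell\sum_{s\in S',\,s<t}q_sg_t(x_s)^2.\tag{6}$$

*Proof:* Define the value of label $s$ to the group as
$$v_s=\frac1\ell\sum_{t\in S,\,t>s}w_tg_t(x_s)^2.$$
Exchanging the order of summation gives $\sum_{s\in S}w_sv_s\le cW$. By Markov's inequality, $S'=\{s\in S:v_s\le2c\}$ carries at least half of $W$. Exchanging the order again bounds the left side of (6) by $\sum_{s\in S'}q_sv_s$. ∎

**Lemma 4:** Let $\ell=\log K$, and let a clairvoyant learner for $S'$ have promises $u'_s$. For $t\in S'$ and $g\in\mathcal G$ with $g(x_t)\ge0$,
$$u'_t\ge\frac{g(x_t)}8(1-6I),\qquad\text{where }I=\frac1\ell\sum_{s\in S',\,s<t}\frac{u'_s}{c}g(x_s)^2.$$

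*Proof:* We may assume $I<1/6$. Let $J^0$ make all predictions and the label independent fair signs. Choose $f$ with $\mathrm P_{J^0}(a_t=f)\le1/K$. Let $J^1$ have the same observations and $\eta=g(x)\hat y_f$. Under $J^1$ we have $h_f=g$ and all other $h_{f'}=0$, so Assumption 1 holds.

The promise to round $s$ implies $\mathrm P_{J^1}(Z_s=1)\le u'_s/c$. By (1), the transcripts up to the choice of $a_t$ satisfy $\mathrm{KL}(\mathrm P_{J^1}\|\mathrm P_{J^0})\le\ell I$. By data processing and (2), $\mathrm P_{J^1}(a_t\ne f)\ge1/4$. On that event, $\Delta_t=g(x_t)/2$. ∎

**Theorem 1:** Under Assumption 1, for every context sequence and every group $S$, PSCE satisfies
$$\sup_JR_J(S)\le U(S)\le140\max_{S'\subseteq S}\mathrm{OPT}(S').$$

*Proof:* Apply Lemma 3 to the widths $w_t$ and witnesses $g_t$ of PSCE. Its hypothesis holds because restricting the constraint in (3) to $S$ only removes nonnegative terms.

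Take any clairvoyant learner for the resulting $S'$, and let $U'$ be the sum of its promises. Sum Lemma 4 over $S'$ and use (6) with $q_s=u'_s/c$:
$$8U'\ge\sum_{t\in S'}w_t-6\sum_{t\in S'}w_tI_t\ge W/2-12U'.$$
Thus $W\le40\,\mathrm{OPT}(S')$. Lemma 2 gives $U(S)\le3.5W$. ∎

**Corollary 1:** Let $B$ be a function of context sequences that does not increase when rounds are deleted. Suppose that for each sequence $\mathbf x$, some learner has promises summing to at most $B(\mathbf x)$. Then PSCE has $U(S)\le140\,B(\mathbf x_S)$ for every sequence and group.

*Proof:* For $S'\subseteq S$, we have $\mathrm{OPT}(S')\le B(\mathbf x_{S'})\le B(\mathbf x_S)$. ∎

For example, $B$ may be any increasing function of the length, covering numbers or rank of the sequence. PSCE does not need to know $B$.

*Remark 1:* The proof allows individual prices $c_t\ge1$, with $p_t=w_t/c_t$ and $S'=\{s:v_s\le2c_s\}$.

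For $0<c<1$, use $p_t=\min(1,w_t/c)$ and $q_s=\min(1,u'_s/c)$, and delete only rounds with $p_s<1$. The rounds with $p_s=1$ add at most $W$ to (6). Applying Lemma 4 to $g_t/6$ gives $48U'\ge W/2-(W+2U')/6$, so Theorem 1 holds with constant 508.

## V. Layered Sampling for Contextual Experts

PSCE keeps buying labels even where one classifier is clearly best. Section VII-C of [1] suggests, without analysis, that estimated gaps could reduce these purchases. We determine how much can be saved.

A learner that knows $J$ needs no labels unless it must justify its choices. A *certified* learner therefore outputs a number $e_t\ge0$ together with $a_t$. It is *sound* for a family $\mathcal J$ of instances if
$$\mathrm P_J(\exists t:\Delta_t>e_t)\le\delta\quad\text{for all }J\in\mathcal J.$$
Its certified cost is $C_J(S)=\sum_{t\in S}\mathrm E_J[e_t+cZ_t]$. For $J\in\mathcal J$, soundness gives $R_J(S)\le C_J(S)+\delta T$.

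Let $\mathrm{CERT}_J(S)$ be the infimum of $C_J(S)$ over clairvoyant learners for $S$ that are sound for $\mathcal J$. These learners may be designed for the particular instance $J$.

For $T\ge2$ and $\delta\le1/(4KT)$, set
$$m=\lceil\log_2T\rceil,\qquad\epsilon_j=2^{-j},\qquad\ell=\log(2KTm/\delta)\le3\log(1/\delta).$$
The algorithm *Layered Sampling for Contextual Experts* (LSCE) is given in Fig. 2.

```
LSCE.  Input: G, c, T, δ.  Start with empty sets Ψ_1, ..., Ψ_m.
for t = 1, ..., T do
    A = {1, ..., K}
    for j = 1, ..., m do
        Give weight ε_j/c to the rounds in Ψ_j and 0 to all others
        Compute the width w by (3)
        if w > ε_j then
            Output any a_t in A, with e_t = 16 ε_j
            Add t to Ψ_j and buy the label with probability ε_j/c
            End the round
        end if
        Compute ĥ_f by (4) with these weights
        Keep in A the classifiers within 8 ε_j of the largest ĥ_f in A
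        if |A| = 1 then output its member with e_t = 0 and end the round
    end for
    Output any a_t in A, with e_t = 8 ε_m
end for
```
Fig. 2. Pseudocode for LSCE.

### A. Analysis of the Certified Cost of LSCE

For a group $S$, write $S_j=S\cap\Psi_j$ and $W_j=\epsilon_j|S_j|$, using the final sets $\Psi_j$.

**Lemma 5:** Under Assumption 1, there is an event $\mathcal E$ of probability at least $1-\delta$ on which:

1. all certificates are valid;
2. for each $t\in\Psi_j$, at least two classifiers satisfy $h_f(x_t)\ge\max_{f'}h_{f'}(x_t)-32\epsilon_j$.

If $\sum_jW_j\le M$ on $\mathcal E$ for a constant $M$, then $C_J(S)\le17M+10$.

*Proof:* For each pair $(t,j)$, draw an independent copy of the data and of the purchase coin. Let round $t$ use the copy for the layer at which it stops. That layer is determined by $x_t$ and the past, so the law of the process is unchanged.

By induction on $j$, the set of rounds reaching layer $j$ depends only on the copies for layers below $j$. This set determines $\Psi_j$ and all weights in layer $j$. Conditionally on those copies, Lemma 2 applies. A union bound gives an event $\mathcal E$ on which every estimate computed in any layer $j$ has error at most $4\epsilon_j$.

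On $\mathcal E$, a best classifier is never removed, and the survivors of layer $j$ are within $16\epsilon_j$ of it in $h$. Both claims follow, being trivial for rounds in $\Psi_1$.

Finally, $C_J(S)\le17\,\mathrm E\sum_jW_j+8\epsilon_mT$. Here $8\epsilon_mT\le8$, and the complement of $\mathcal E$ contributes at most $8.5T\delta<2$. ∎

A lower bound at $J$ requires $\mathcal J$ to contain alternatives to $J$. For $g:\mathcal X\to[-1,1]$, say that $\mathcal J$ has *room $\tau$ at $J$ in direction $g$* if, for each $f$, it contains an instance $J'$ that differs from $J$ only in $\eta$ and satisfies:

- each label at context $x$ contributes at most $g(x)^2/\tau$ to (1);
- if $g(x)>0$ and $h_f(x)\ge\max_{f'}h_{f'}(x)-256g(x)$, then $h'_f(x)\ge h'_{f'}(x)+\tau g(x)$ for all $f'\ne f$.

For $0<\gamma\le1/2$, call $J$ *$\gamma$-regular* if $|\eta|\le1-\gamma$ and each prediction takes each sign with probability at least $\gamma$, given the context and the other predictions.

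Fix a smooth $\chi:\mathbb R\to[-\gamma/4,1]$ with $\chi(0)=0$, $|\chi'|\le1000/\gamma$, and $\chi(z)\ge\min(1,257z/\gamma)$ for $z\ge0$. Clipping $500z/\gamma$ and smoothing the corners gives such a function.

**Lemma 6:** Let $J$ be $\gamma$-regular and $\tau=10^{-7}\gamma^3$. The family $\mathcal J$ has room $\tau$ in direction $g$ in either of the following cases.

(a) $|g|\le\gamma^2/257$, and for each $f$ the family contains all instances with $h'_{f'}=h_{f'}+257g\,\mathrm I(f'=f)$.

(b) For each $f$ the family contains all instances with $h'_{f'}=(1-\lambda)h_{f'}+\lambda\gamma\,\mathrm I(f'=f)$, where $\lambda=\chi\circ g$.

*Proof:* Let
$$\phi_f=\frac{\gamma\hat y_f}{2\,\mathrm P(\hat y_f\mid\hat y_{-f},x)}.$$
Then $|\phi_f|\le1/2$ and $\mathrm E[\phi_f\hat y_{f'}\mid x]=\gamma\,\mathrm I(f'=f)$. Take $\eta'=\eta+257g\phi_f/\gamma$ in case (a), and $\eta'=(1-\lambda)\eta+\lambda\phi_f$ in case (b). These produce the stated $h'$.

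In both cases $|\eta'|\le1-\gamma/2$ and $|\eta-\eta'|\le2000|g|/\gamma$, which gives the first requirement.

For the second, the lead of $f$ is at least $g(x)$ in case (a). In case (b) it is at least $\lambda\gamma-256(1-\lambda)g(x)$. This equals $\gamma$ if $\lambda=1$ and is at least $g(x)$ otherwise. ∎

Room therefore amounts to slack in the model. By (a), for any class of small enough amplitude, the instances with all $h_f\in258\mathcal G$ provide it. By (b), for a Lipschitz or Hölder ball of any order, a ball of larger radius provides it, with no restriction on amplitude.

**Lemma 7:** Let $\mathcal J$ have room $\tau$ at $J$ in direction $g$. Suppose $g(x_t)>0$ and two classifiers have $h_f(x_t)$ within $256g(x_t)$ of the best. Every sound learner, including a pool-based one, satisfies
$$\mathrm E_Je_t\ge\frac{g(x_t)}4(\tau-12I).$$
Here $\ell I$ is the expectation under $J$ of the sum of $g(x)^2$ over labels bought before output $t$.

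*Proof:* Call the two classifiers $f_1,f_2$, and let
$$E_i=\{a_t\ne f_i,\ e_t<\tau g(x_t)/2\}.$$
Under the alternative for $f_i$, the certificate is invalid on $E_i$, so $E_i$ has probability at most $\delta$. Since $\mathrm{kl}(p,q)\ge p\log(1/q)-\log2$, inequality (1) gives
$$\mathrm P_J(E_i)\le\frac{\log2+\ell I/\tau}{\log(1/\delta)}\le\frac14+\frac{3I}\tau.$$
The events $E_1,E_2$ cover $\{e_t<\tau g(x_t)/2\}$. Hence $e_t\ge\tau g(x_t)/2$ with probability at least $1/2-6I/\tau$. ∎

**Theorem 2:** LSCE is sound for all instances satisfying Assumption 1. Let $J$ be such an instance, and let the competitor's family $\mathcal J$ have room $\tau$ at $J$ in every direction $g\in\mathcal G$. For every sequence and group,
$$C_J(S)\le\frac{816\lceil\log_2T\rceil}{\tau}\max_{S'\subseteq S}\mathrm{CERT}_J(S')+10.$$

*Proof:* Soundness is part of Lemma 5. Fix an outcome in $\mathcal E$ and a layer $j$. For each $t\in S_j$, scale its witness down so that $g_t(x_t)=\epsilon_j$. Apply Lemma 3 to $S_j$ with $w_t=\epsilon_j$, obtaining $S'$.

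Regard $S'$ and these functions as fixed, and run any sound clairvoyant learner for $S'$ on fresh data from $J$. Let $q_s$ be its purchase probabilities. Lemmas 5 and 7, together with (6), give
$$\sum_{t\in S'}\mathrm E_Je_t\ge\frac{\tau W_j}8-6c\sum_{s\in S'}q_s.$$
Therefore $W_j\le48\,\mathrm{CERT}_J(S')/\tau$. Taking the maximum over subsets of $S$ makes the bound independent of the outcome. Sum over $j$ and apply Lemma 5. ∎

## VI. Application to Hölder Accuracies

Let $\rho$ be a metric on $\mathcal X$, and let $\mathcal G$ consist of the 1-Lipschitz functions into $[-1,1]$. The *Hölder model* of [1] is the case $\mathcal X=[0,1]^D$ and $\rho(x,x')=2L\|x-x'\|^\alpha$, with $0<\alpha\le1$.

We identify rounds with their contexts, counted with multiplicity. Put $n(r)=c\ell/r^3$, using the value of $\ell$ of the algorithm under discussion.

**Lemma 8:** Let $A$ be a set of rounds of diameter at most $r/2$, where $r\le1$. Suppose that all its rounds have PSCE width at least $r$, or that $A\subseteq\Psi_j$ and $r=\epsilon_j$. Then $|A|\le6n(r)$.

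*Proof:* The witness of the last round of $A$ is at least $r/2$ at the other rounds of $A$. Each of these has weight at least $r/c$. By (3), $|A|-1\le4n(r)$. Also $n(r)\ge\log2>1/2$. ∎

### A. The Minimax Regret of Every Group

For a nonempty group $S$, let $N(x,r)$ count its rounds within distance $r$ of $x$. With $\ell=\log K$, define
$$r(x)=\min\{r>0:N(x,r)\ge n(r)\},\qquad\Phi(S)=\sum_{t\in S}\min\{1,r(x_t)\}.$$
The function $r(\cdot)$ is 1-Lipschitz, by the triangle inequality and the monotonicity of $n$.

Let $\Lambda\ge1$ have the following property. For every $R>0$, at least half of any subset of $S$ can be placed in clusters of diameter at most $R$ and mutual distance at least $R/\Lambda$. Two valid choices are as follows.

- In the Hölder model, take $\Lambda=(2D^{3/2})^\alpha$. Use a randomly shifted grid whose cells have $\rho$-diameter $R$ and side $s$. Discard points within $s/(4D)$ of a grid hyperplane. Each point is discarded with probability at most $1/2$.
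- In any metric space, take $\Lambda=2\log_2(2|S|)$. Grow a ball around a remaining point in steps of $R/\Lambda$ until one step at most doubles its count. Keep the inner ball, discard the shell, and repeat.

**Theorem 3:** For every sequence and group, PSCE has $\sup_JR_J(S)\le60\,\Phi(S)$. Every pool-based learner for $S$ has expected regret at least $\Phi(S)/(256\Lambda)$ on some instance, counting all its label costs.

*Proof of the upper bound:* Scan $S$ in increasing order of $r(x)$. Make $x$ a center if no existing center is within $2r(x)$. Each $x$ can then be assigned a center $z$ with $r(z)\le r(x)$ and $\rho(x,z)\le2r(x)$.

The balls of radius $r(z)$ around the centers are disjoint. Every member $x$ of such a ball has $r(x)\ge r(z)/2$, since otherwise the center of $x$ would have prevented $z$ from becoming a center. Consequently,
$$\sum_{z:\,r(z)<1}r(z)\,n(r(z))\le2\Phi(S).\tag{7}$$

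Rounds with $w_t\le16r(x_t)$ have total width at most $16\Phi(S)$. Among the other rounds assigned to $z$, consider those with $w_t\in(v,2v]$, where $v=16\cdot2^ir(z)$ and $i\ge0$. They lie within $v/4$ of $z$, so Lemma 8 bounds their total width by $12v\,n(v)$. Summing over $i$ gives $r(z)n(r(z))/16$.

Only centers with $r(z)<1$ contribute. By (7), $\sum_{t\in S}w_t\le17\Phi(S)$, and Lemma 2 completes the bound.

*Proof of the lower bound:* For $i\ge0$, let $H_i$ contain the rounds with $2^{-i-1}<\min\{1,r(x_t)\}\le2^{-i}$. Keep either the even or the odd indices, whichever carry at least half of $\Phi(S)$.

Put $R_i=2^{-i-2}$. Since $r(\cdot)$ is 1-Lipschitz, $H_i$ is farther than $R_i$ from $H_{i'}$ whenever $i'\ge i+2$. Cluster at least half of each retained $H_i$ at scale $R_i$. For a cluster $A\subseteq H_i$, set
$$b_A=\frac{R_i}{2\Lambda},\qquad g_A(x)=(b_A-\rho(x,A))_+.$$
The sets $\{g_A>0\}$ are disjoint. Since $R_i<r(x)$ on $A$, we have $|A|<n(R_i)$, and so $|A|b_A^3\le c\ell$.

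Choose independent uniform classifiers $f_A$. Let the predictions be independent fair signs, and let $\eta=\sum_Ag_A(x)\hat y_{f_A}$. Each $h_f$ is a maximum of nonnegative 1-Lipschitz functions, or zero, so Assumption 1 holds.

Let $Q_A$ be the expected number of labels bought in $\{g_A>0\}$. Compare the joint law of the choices $(f_{A'})$ and the transcript with the law obtained by deleting the term $g_A$ from $\eta$. The divergence is at most $b_A^2Q_A$. Under the second law, $\mathrm P(a_t=f_A)=1/K$. By (2),
$$\sum_{t\in A}\mathrm E\Delta_t\ge\frac{|A|b_A}8\Big(1-\frac{6b_A^2Q_A}\ell\Big)\ge\frac{|A|b_A}8-cQ_A.$$
Adding the label costs gives Bayes regret at least $\sum_A|A|b_A/8\ge\Phi(S)/(256\Lambda)$. ∎

**Corollary 2:** In the Hölder model with $c\log K\le T$, the minimax regret over all sequences is
$$\Theta\Big((c\log K)^{\frac\alpha{3\alpha+D}}\,T^{\frac{2\alpha+D}{3\alpha+D}}\Big),$$
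with constants depending on $D,\alpha,L$.

*Proof:* For $v\le1$, cover the cube by $O(v^{-D/\alpha})$ sets of $\rho$-diameter $v$. Each contains fewer than $n(v)$ rounds with $r(x_t)>v$. Integrating $\min\{T,O(c\ell v^{-3-D/\alpha})\}$ over $v\in[0,1]$ bounds $\Phi$.

For contexts on a regular grid, $N(x,v)=O(1+Tv^{D/\alpha})$. Hence $r(x)=\Omega((c\ell/T)^{\alpha/(3\alpha+D)})$. Apply Theorem 3. ∎

### B. The Certified Cost of Individual Instances

Let $\mathrm{POOL}_J(S)$ be the infimum of the certified cost under $J$ over pool-based learners for $S$ that are sound for $\mathcal J$.

**Theorem 4:** Let $J$ be $\gamma$-regular and satisfy Assumption 1. For every sequence and group, LSCE has
$$C_J(S)\le\kappa\,\mathrm{POOL}_J(S)+10$$
in each of the following cases.

(a) The metric is arbitrary, and $\mathcal J$ contains all instances whose $h_f$ are $(1+2000/\gamma)$-Lipschitz. Then $\kappa=O(\gamma^{-3})$, with a universal constant.

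(b) The model is Hölder, the true $h_f$ are $\frac12$-Lipschitz, and $\mathcal J$ is the family of Assumption 1 itself. Then $\kappa$ depends only on $D,\alpha,\gamma$.

*Proof:* Set $R=1/8$ in case (a) and $R=500/\gamma$ in case (b). Write $n_j=n(\epsilon_j)$. By Lemma 8, a ball of radius $2R\epsilon_j$ contains at most $Pn_j$ members of $\Psi_j$. In case (a), $P=6$. In case (b), covering the ball by sets of diameter $\epsilon_j/2$ gives $P=P(D,\alpha,\gamma)\ge6$. Put $k_0=\lceil\log_2(4P)\rceil$.

Fix an outcome in $\mathcal E$, and let $W=\sum_jW_j$. Let $N_k(x)$ count the members of $S_k$ within $R\epsilon_k$ of $x$.

*Step 1: limiting overlap between layers.* For $k\ge j+k_0$, call $x$ *$(j,k)$-heavy* if $N_k(x)\ge2^{j-k}n_k$. Discard every round of $S_j$ within $R\epsilon_j$ of such a point.

For fixed $j,k$, take a maximal family of heavy points at mutual distances greater than $2R\epsilon_k$. It has at most $2^{k-j}|S_k|/n_k$ members. Each round discarded for this pair lies within $2R\epsilon_j$ of one of them. The discarded part of $W$ is therefore at most
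$$\epsilon_jPn_j\cdot2^{k-j}|S_k|/n_k=P2^{j-k}W_k.$$
Summing over $j\le k-k_0$ and over $k$ shows that at least half of $W$ remains.

Let $N'_k(x)$ be the corresponding count of remaining rounds. If $j$ is the smallest index with $N'_j(x)>0$, then $x$ is not $(j,k)$-heavy for any $k\ge j+k_0$. Hence, for every $x$,
$$\sum_kN'_k(x)/n_k\le k_0P+1.\tag{8}$$

*Step 2: the lower bound.* For each remaining $t\in S_j$, let
$$g_t(x)=\tfrac18\big(\epsilon_j-\rho(x,x_t)/R\big)_+.$$
The alternatives of Lemma 6(b) increase Lipschitz constants by at most $2\,\mathrm{Lip}(\chi\circ g_t)\le250/(R\gamma)$, so they belong to $\mathcal J$ in both cases. Since $256g_t(x_t)=32\epsilon_j$, Lemma 7 applies with $\tau=10^{-7}\gamma^3$.

By (8), at every context $x$,
$$\frac1\ell\sum_tg_t(x_t)g_t(x)^2\le\frac{c\,(k_0P+1)}{512}.$$
Let a sound pool-based learner buy $Q$ labels in expectation. Summing Lemma 7 over the remaining rounds gives
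$$\sum_{t\in S}\mathrm E_Je_t\ge\frac{\tau W}{64}-k_0P\,cQ.$$
Thus $W\le64k_0P\,\mathrm{POOL}_J(S)/\tau$ on $\mathcal E$. Apply Lemma 5. ∎

## VII. Discussion

### A. Nonconvex Models

Sparse models, and models with unknown relevant coordinates, are finite unions of convex classes. Combining pairwise affine estimators, as in [22], extends Theorem 1 to them.

**Proposition 1:** Suppose each $h_f$ belongs to one of $M$ known classes $\mathcal G_i$, each as in Assumption 1. With promises defined over this union, a variant of PSCE satisfies Theorem 1 with constant $264\sqrt{\log(2KM^2)}$.

*Proof:* Set $\ell=\log(2KM^2)$. Let $w_t$ be the largest width among the classes $(\mathcal G_i+\mathcal G_k)/2$, and keep $p_t=w_t/c$. Let $\hat h^{ik}_f$ be their estimates (4), and use $\hat h_f=\min_i\max_k\hat h_f^{ik}$.

If $h_f\in\mathcal G_{i^*}$, then $\min_i\hat h_f^{ii^*}\le\hat h_f\le\max_k\hat h_f^{i^*k}$. Each estimate in these bounds has bias at most $2w_t$. By the argument for (5), the largest absolute noise has expectation at most $3w_t$. Hence $u_t\le6w_t$.

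For the lower bound, write the witness as $g_t=(h-h')/2$ with $h\in\mathcal G_i$ and $h'\in\mathcal G_k$. Let $\hat y_1,\hat y_2$ be independent fair signs, and let the other classifiers copy $\hat y_2$. Compare
$$\eta=\frac{h\hat y_1+h'\hat y_2}{4\sqrt\ell}$$
with the instance that interchanges $h$ and $h'$. Their best classifiers at $x_t$ differ, with accuracy gap $w_t/(4\sqrt\ell)$.

Take $S'$, $q_s$ and $I_t$ as in the proof of Theorem 1. By (1), the divergence is at most $4I_t/3$. If $I_t<1/3$, Pinsker's inequality shows that the learner errs with probability at least $1/4$ on one of the two instances. Thus $u'_t\ge w_t(1-3I_t)/(16\sqrt\ell)$. Summing with (6) gives $W\le44\sqrt\ell\,U'$. ∎

### B. The Maximum Over Subgroups

In a general model, a few patients may be unusually informative about all the others. Their interests then conflict with those of the whole stream.

**Proposition 2:** There is a one-dimensional class, and there are arbitrarily long sequences, on which every learner has $U(S)\ge\Omega(T^{1/15})\,\mathrm{OPT}(S)$ for some nonempty group $S$.

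*Proof:* Take $K=2$, $c=1$ and $\mathcal G=\{x\mapsto\theta x:|\theta|\le1\}$ on $[0,1]$. Present $k^6$ rounds at $x=1$, followed by $k^{10}$ rounds at $x=1/k$.

Buying $k^4$ labels and following the empirically better classifier shows that the first block has $\mathrm{OPT}=O(k^4)$. Buying its $k^6$ labels shows that the whole stream has $\mathrm{OPT}=O(k^6)$.

Suppose a learner's promises sum to at most $\lambda k^4$ on the first block and $\lambda k^6$ overall, where $\lambda\ge1$. Apply Lemma 4 with $\theta=1/(5\sqrt\lambda k^2)$. Then $\ell I\le2\lambda k^4\theta^2=0.08$, so each round of the second block has promise $\Omega(\theta/k)$. Therefore $\lambda k^6=\Omega(k^7/\sqrt\lambda)$, and $\lambda=\Omega(k^{2/3})=\Omega(T^{1/15})$. ∎

### C. Promises Versus Total Regret

**Proposition 3:** There is a class satisfying Assumption 1 for which clairvoyant learners have $\sup_JR_J=O(T^{3/4})$ on every sequence of length at most $T$, while every online learner has regret at least $T/4$ on some sequence and instance.

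*Proof:* Take $K=2$, $c=1$, and the functions $[0,1]\to[-1,1]$ of total variation at most 2.

A clairvoyant learner sorts the rounds by context and cuts them into blocks of size $\lceil T^{3/4}\rceil$. In each block it buys the first $\lceil\sqrt T\rceil$ labels to arrive and then follows the empirically better classifier. Labels and noise cost $O(\sqrt T)$ per block. The oscillations over the blocks sum to $O(1)$, so bias costs $O(T^{3/4})$ in total.

For the lower bound, use the classical bisection sequence [23] for a uniform $\theta\in[0,1]$. Let the predictions be independent fair signs and $\eta=\mathrm{sign}(x-\theta)\hat y_1$. Given the past and $x_t$, the sign of $x_t-\theta$ is fair. The expected regret is at least $1/4$ in every round. ∎

### D. Limitations

The model class must be known, and the contexts must not react to the learner. The algorithms solve convex programs over $\mathcal G$, whose computational cost depends on the class. The constants have not been optimized, and those in the certified results are large. Whether the factor $\log T$ in Theorem 2 can be removed for all convex classes remains open.

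## VIII. Conclusion

Buying each label with probability equal to its width over its price gives per-round guarantees within a universal constant of the hardest-subgroup optimum, for every convex symmetric model, arrival sequence and group. For Hölder accuracies, every group has regret within a constant factor of the minimax regret of a pool-based system dedicated to it. A layered rule extends this comparison to the certified cost of individual instances.

## Appendix A: Notation

Logarithms are natural unless a base is shown. We write $z_+=\max(z,0)$, and $\mathrm I(\cdot)$ for an indicator. $\mathrm{KL}$ is relative entropy, and $\mathrm{kl}(p,q)$ is its value for two Bernoulli laws. The subsequence of contexts indexed by $S$ is $\mathbf x_S$, and $\hat y_{-f}$ denotes all predictions except that of $f$.
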